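# A Sharp Proxy-Strength Threshold for Simultaneous Inference with Discrete Proxies and Unbounded Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal learning recovers counterfactual distributions from two proxies of a hidden confounder by solving for two bridge functions. Recent simultaneous confidence bands tolerate very weak proxies, but assume uniformly bounded bridges. This paper determines how far that assumption can be removed. We consider discrete proxies and covariates with at most $d$ cells, a confounder with as many values as each proxy, and treatment probabilities bounded away from zero. Proxy strength $\kappa$ is the smallest canonical correlation between the proxies within a treatment arm.

First, we find exactly which finite moments of the bridges are controlled by $\kappa$, uniformly in $d$. Fourth moments are controlled if and only if $\kappa>1/3$.

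Second, for fixed $\kappa$ and $d=n^{\delta+o(1)}\gg\log n$ with $\delta<1$, the minimax error for the counterfactual CDF is $n^{-\min\{1/2,\,(1-\delta)r(\kappa)\}+o(1)}$, where $r$ is explicit and $r(1/3)=1/2$. For $\kappa<1/3$, root-$n$ estimation fails however slowly $d$ diverges, even when all cells have comparable probabilities. For $3\log n\le d\le\sqrt n$ and unrestricted cell probabilities, the strength needed for consistency is of order $\log\log n/\log n$.

Finally, for $\kappa>1/3$, $\delta<1-1/\{2r(\kappa)\}$ and nondegenerate variance, we construct root-$n$ simultaneous CDF bands with no boundedness or entropy assumption on the bridges. Inverting them gives quantile treatment effect bands.

## 1 Introduction

When a confounder is hidden, two proxies can stand in for it. The counterfactual distribution is then a functional of an outcome bridge and a treatment bridge (Miao et al., 2018; Cui et al., 2024).

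Wang et al. (2026) construct simultaneous bands for this distribution and for the quantile treatment effect. They measure proxy strength by a smallest singular value $\kappa$. With $d$ basis functions and no approximation error, their population bias is $O_p\{d/(n\kappa)\}$. In fixed dimension, this allows $\kappa$ to decay almost as fast as $n^{-1/2}$.

Their coverage theorem also assumes that both true bridges are bounded by fixed constants, and that the outcome bridges have bounded entropy across thresholds. Bridges solve inverse problems, so bounded outcomes and positivity do not give these properties. Removing the assumptions raises three challenges.

*First*, $\kappa$ directly controls only second moments of the bridges, whereas the influence function contains their product. *Second*, a large influence-function variance does not by itself give a lower bound for all estimators in the latent model. *Third*, simultaneous inference must handle a continuum of possibly heavy-tailed outcome bridges.

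We resolve all three in a discrete model with uniform latent positivity (Assumption 2.1).

First, we compute the exact strength $\kappa^*(p)$ above which the bridges have $p$th moments bounded independently of $d$ (Proposition 3.1). The value that matters for the variance is $\kappa^*(4)=1/3$.

Second, we show that a fixed proxy strength determines the exponent of the minimax rate once $d\gg\log n$ (Theorem 3.1). Below $1/3$, the root-$n$ rate is lost even when all cells have comparable probabilities (Theorem 3.2). If rare cells are allowed, $3\log n$ cells and a strength of order $\log\log n/\log n$ can make uniformly consistent estimation impossible (Theorem 3.3). The lower bounds come from latent models that differ along a whole chain of states but generate the same data outside two rare cells.

Finally, above $1/3$ the bands of Wang et al. become valid without either assumption, once the bridges are estimated with a supremum-norm penalty (Theorem 3.4). This needs a nondegenerate variance and a polynomial bound on $d$. The exponent in that bound cannot be increased.

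## 2 Background and Notation

We observe $n$ independent copies of $O=(Y,A,Z,W,X)$. The treatment is $A\in\{0,1\}$, the outcome is $Y=Y(A)\in\mathbb R$, and $X$ contains covariates. The treatment-inducing proxy $Z$ and the outcome-inducing proxy $W$ measure a latent variable $U$. The targets are
$$F_a(y)=P\{Y(a)\le y\},\qquad Q_a(\tau)=\inf\{y:F_a(y)\ge\tau\},\qquad \Delta_Q(\tau)=Q_1(\tau)-Q_0(\tau).$$

Write $\mathbf 1_a=\mathbf 1\{A=a\}$. Let $\|\cdot\|_p$ be the $L_p(P)$ norm, and let $\|\cdot\|_{a,p}$ be the $L_p$ norm given $A=a$. Define
$$T_ah=E\{h(W,X)\mid Z,X,A=a\},\qquad \kappa_a(P)=\min_{h\ne0}\frac{\|T_ah\|_{a,2}}{\|h\|_{a,2}}.$$
The adjoint is $T_a^*q=E\{q(Z,X)\mid W,X,A=a\}$.

The quantity $\kappa_a(P)$ is the smallest canonical correlation in arm $a$. It equals the strength $\sigma_{\min}(\Sigma_a)$ of Wang et al. when both bases are saturated and orthonormal for $\mathbf 1_a\,dP$. All numerical thresholds refer to this normalization.

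**Assumption 2.1.** Fix $\eta\in(0,1/2)$. For $\kappa\in(0,1]$, the class $\mathcal P(d,\kappa)$ consists of the laws that satisfy the following for both arms.

1. $Y(a)\perp A\mid U,X$, $\;Y\perp Z\mid U,A,X$, and $W\perp(A,Z)\mid U,X$.
2. $P(A=a\mid U,X)\ge\eta$.
3. The supports of $(U,X)$, $(Z,X)$ and $(W,X)$ have the same number of points, at most $d$. We call these points cells.
4. $\kappa_a(P)\ge\kappa$.

The *balanced* subclass $\mathcal P_B(d,\kappa)$ also requires every cell of $(Z,X)$ and of $(W,X)$ to have probability in $[1/(Bd),B/d]$ given each arm. The minimax risk over a class $\mathcal P$ is
$$\mathcal R_n(\mathcal P)=\inf_{\widetilde F}\sup_{P\in\mathcal P}E_P\max_a\sup_{y\in\mathbb R}|\widetilde F_a(y)-F_a(y)|.$$

### 2.1 Proximal Identification

The operator $T_a$ is the composition of $h\mapsto E(h\mid U,X)$ and $m\mapsto E\{m(U,X)\mid Z,X,A=a\}$. Conditions 2–4 make both maps invertible. The bridges are therefore unique:
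$$h_{a,y}=T_a^{-1}P(Y\le y\mid Z,X,A=a),\qquad q_a=(T_a^*)^{-1}\{1/P(A=a\mid W,X)\}.\tag{1}$$

The second map sends $P\{Y(a)\le y\mid U,X\}$ to $P(Y\le y\mid Z,X,A=a)$. Hence $F_a(y)=Eh_{a,y}$, as in Miao et al. (2018).

We also have $P(A=a\mid W,X)\ge\eta$. Consequently $\|h\|_p^p\le\|h\|_{a,p}^p/\eta$ for every function $h(W,X)$.

Let $\phi_{a,y}(h,q)=h+\mathbf 1_aq\,(\mathbf 1\{Y\le y\}-h)$. The standard product-bias identity (Wang et al., 2026, equation (14)) is
$$E\phi_{a,y}(h,q)-F_a(y)=-E\{\mathbf 1_a(q-q_a)(h-h_{a,y})\}.\tag{2}$$
The influence function is $\varphi_{a,y}=\phi_{a,y}(h_{a,y},q_a)-F_a(y)$.

### 2.2 Related Work and Challenges

The closest work is Wang et al. (2026). Their sharpness example concerns their own estimator in dimension two, and they note that it is not a lower bound over all estimators.

Graham and Rotnitzky (2026) show that ill-posedness can destroy continuity or pathwise differentiability of proximal functionals. Han et al. (2026) obtain minimax rates for instrumental regression with drifting eigenvalues. In both papers, the difficulty comes from singular values that vanish or tend to zero. Our fixed-$\kappa$ lower bounds hold although the inverse problem is uniformly well posed. Khan and Tamer (2010) obtain slow rates from heavy-tailed weights under poor overlap, which condition 2 excludes.

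Without hidden confounding, Zeng et al. (2024) show that $d$ discrete covariate values give the rate $n^{-1/2}+d/n$, up to a logarithm. We recover their exponent when $\kappa\ge1/\sqrt2$.

*Challenge 1: Passing from strength to higher moments.* Invertibility on $L_2$ extends to nearby $L_p$ spaces by Shneiberg's (1974) theorem, which does not identify the sharp range. We test the strength condition on a signed power of the bridge. This device is familiar from comparisons of spectral gaps (Matoušek, 1997; Conde-Alonso et al., 2017). Here it must be applied to the smallest singular value with no loss in the constant.

*Challenge 2: Lower bounds inside the latent model.* A perturbed table of $(Z,W)$ must still factor through $U$ with valid outcome and treatment probabilities. We construct such factorizations and combine them with moment matching (Wu and Yang, 2016; Zeng et al., 2024).

*Challenge 3: Bands with no envelope assumption.* Wang et al. observe that the estimated outcome bridge changes only at training outcomes, and we use this observation. For the true bridges, we replace their entropy assumption by a dyadic argument of Rademacher–Menshov type.

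## 3 Minimax Estimation and Simultaneous Inference

Sections 3.1, 3.2 and 3.3 treat the three challenges in order.

### 3.1 Bridge Moments and Proxy Strength

For $p\ge2$, define
$$\kappa^*(p,\beta)=\frac{\beta-\beta^{p/2}}{\sqrt{(1+\beta)(\beta+\beta^p)}},\qquad \kappa^*(p)=\max_{0<\beta<1}\kappa^*(p,\beta).\tag{3}$$
The function $\kappa^*$ is a continuous increasing bijection from $[2,\infty)$ onto $[0,1/\sqrt2)$, and $\kappa^*(4)=1/3$ (Appendix A.1). Set
$$r(\kappa)=\sup\{1-2/p:\ \kappa^*(p)<\kappa\}.\tag{4}$$
Thus $r(1/3)=1/2$, and $r(\kappa)=1$ for $\kappa\ge1/\sqrt2$.

**Proposition 3.1.**

1. Let $2\le p<\infty$ and $\kappa>\kappa^*(p)$. For $P\in\mathcal P(d,\kappa)$ and every $h$,
$$\|h\|_{a,p}\le\frac{p\,2^{p/2-1}}{\kappa-\kappa^*(p)}\,\|T_ah\|_{a,p}.\tag{5}$$
The same inequality holds for $T_a^*$. In particular, $\|h_{a,y}\|_{a,p}$ and $\|q_a\|_{a,p}$ are at most
$$\Gamma:=\frac{p\,2^{p/2-1}}{\eta\{\kappa-\kappa^*(p)\}}.$$
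2. If $\kappa>1/\sqrt2$, both inequalities hold for $p=\infty$ with constant $1/(2\kappa^2-1)$.
3. If $0<\kappa\le\kappa^*(p)$, then $\sup_d\sup_{P\in\mathcal P(d,\kappa)}\|h_{1,0}\|_{1,p}=\infty$.

The proof is in Appendix A.

### 3.2 The Minimax Error across Treatment Arms and Outcome Thresholds

*Bridge estimation with a supremum-norm penalty.* Split the sample into a fixed number $K\ge2$ of folds $I_k$ whose sizes differ by at most one. Let $P_{n,-k}$ be the average outside $I_k$. Let $\widehat E(\cdot\mid\cdot)$ denote cell averages in that training sample.

With $\lambda=d\log^2n/n$, define
$$\begin{aligned}
\widehat h^{(-k)}_{a,y}&\in\arg\min_h\ P_{n,-k}\big[\mathbf 1_a\{\widehat E(\mathbf 1\{Y\le y\}-h\mid A,Z,X)\}^2\big]+\lambda\|h\|_\infty^2,\\
\widehat q^{(-k)}_a&\in\arg\min_q\ P_{n,-k}\big[\{\widehat E(1-\mathbf 1_aq\mid W,X)\}^2\big]+\lambda\|q\|_\infty^2.
\end{aligned}\tag{6}$$
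Both problems are convex, and neither uses $\kappa$. We take the minimizer of least Euclidean norm, which vanishes on unobserved cells. Put
$$\widehat\phi^{(-k)}_{a,y}=\phi_{a,y}\big(\widehat h^{(-k)}_{a,y},\widehat q^{(-k)}_a\big),\qquad \widehat F_a(y)=\frac1n\sum_k\sum_{i\in I_k}\widehat\phi^{(-k)}_{a,y}(O_i).$$

**Proposition 3.2.** Let $2<p<\infty$, $\kappa>\kappa^*(p)$, $\lambda\le1$ and $n\ge n_0(K)$. For every $P\in\mathcal P(d,\kappa)$, with probability at least $1-C/n$,
$$\max_a\sup_y|\widehat F_a(y)-F_a(y)|\le\frac{C}{\{\kappa-\kappa^*(p)\}^4}\left\{\lambda^{1-2/p}+\sqrt{\frac{\log n}{n}}\right\}.\tag{7}$$
The constant $C$ depends only on $\eta$, $K$ and an upper bound for $p$.

The proof is in Appendix B. After clipping $\widehat F_a$ to $[0,1]$, the same bound holds in expectation.

*The optimal exponent.* No estimator improves on (7) by a power of $n$, once $p$ is optimized.

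**Theorem 3.1.** Fix $\kappa\in(0,1]$. Suppose $d_n/\log n\to\infty$ and $\log d_n/\log n\to\delta\in[0,1)$. Then
$$\mathcal R_n\{\mathcal P(d_n,\kappa)\}=n^{-\min\{1/2,\ (1-\delta)r(\kappa)\}+o(1)}.$$

*Cells of comparable probability.* Rare cells are not needed for root-$n$ estimation to fail.

**Theorem 3.2.** Fix $\kappa\in(0,1/3)$, so that $r(\kappa)<1/2$.

1. For each $\rho\in(r(\kappa),1/2)$, there are $B,c,d_0>0$ such that
$$\mathcal R_n\{\mathcal P_B(d,\kappa)\}\ge c\,d^{1/2-\rho}/\sqrt n\qquad\text{for }d_0\le d\le n.$$
2. For each $\rho\in(0,r(\kappa))$ and $B\ge1$, there is $C$ such that, for large $n$,
$$\mathcal R_n\{\mathcal P_B(d,\kappa)\}\le C\,d^{1/2-\rho}\log^2n/\sqrt n\qquad\text{for }d\le n^{1/3}.$$

In particular, $\sqrt n\,\mathcal R_n\{\mathcal P(d_n,\kappa)\}\to\infty$ whenever $d_n\to\infty$.

To compare with Wang et al., express the laws in part 1 in a bounded basis that is orthonormal for the uniform distribution on the cells. The Gram matrices are then well conditioned, the coefficient norms are bounded, and the approximation errors are zero. The strength also stays bounded away from zero. These properties therefore cannot replace their assumptions on the bridges.

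*Vanishing strength.* Without bounded bridges, consistency can fail long before $\kappa$ reaches $n^{-1/2}$.

**Theorem 3.3.** Suppose $3\log n\le d_n\le\sqrt n$. There is an absolute constant $c>0$ such that the following hold.

1. If $\kappa_n\le c\log\log n/\log n$, then $\liminf_n\mathcal R_n\{\mathcal P(d_n,\kappa_n)\}>0$.
2. If $\kappa_n\ge40\log\log n/\log n$, then $\mathcal R_n\{\mathcal P(d_n,\kappa_n)\}\to0$.

Appendix C proves Theorems 3.1–3.3. All three lower bounds already hold for the single number $F_1(0)$. They also hold for the average treatment effect and for $\Delta_Q(\tau)$ at any fixed $\tau\in(0,1)$.

### 3.3 Simultaneous Confidence Bands above the Threshold

We apply the multiplier construction of Wang et al. to the estimates (6). For independent Rademacher signs $\xi_i$, let $\widehat c$ be the conditional $(1-\alpha)$ quantile of
$$\max_a\sup_y\Big|n^{-1/2}\sum_k\sum_{i\in I_k}\xi_i\big\{\widehat\phi^{(-k)}_{a,y}(O_i)-\widehat F_a(y)\big\}\Big|.$$
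Following Chernozhukov et al. (2020), invert the CDF band by setting
$$Q_a^L(\tau)=\inf\{y:\widehat F_a(y)+\widehat c/\sqrt n\ge\tau\},\qquad Q_a^U(\tau)=\inf\{y:\widehat F_a(y)-\widehat c/\sqrt n\ge\tau\},$$
with $\inf\varnothing=\infty$.

**Theorem 3.4.** Fix $\kappa>1/3$ and $0\le\delta<1-1/\{2r(\kappa)\}$. Let $d_n=O(n^\delta)$, and let $P_n\in\mathcal P(d_n,\kappa)$ be any sequence. Then
$$\max_a\sup_y\Big|\sqrt n\{\widehat F_a(y)-F_a(y)\}-n^{-1/2}\sum_i\varphi_{a,y}(O_i)\Big|=o_p(1),\tag{8}$$
and $\max_a\sup_y|\widehat F_a(y)-F_a(y)|=O_p(n^{-1/2})$.

Suppose also that $\liminf_n\max_a\sup_yE\varphi_{a,y}^2>0$. Then, for $\alpha\in(0,1)$, we have $\widehat c=O_p(1)$ and the following hold.

1. The bands $\widehat F_a(y)\pm\widehat c/\sqrt n$ cover $F_a(y)$ for all $a$ and $y$ with probability tending to $1-\alpha$.
2. The bands $[Q_1^L-Q_0^U,\ Q_1^U-Q_0^L]$ cover $\Delta_Q(\tau)$ for all $\tau\in(0,1)$ with probability at least $1-\alpha-o(1)$.

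The proof is in Appendix D. By Theorem 3.2, the constant $1/3$ cannot be lowered when $d_n\to\infty$. By Theorem 3.1, no estimator attains the root-$n$ rate over $\mathcal P(\lfloor n^\delta\rfloor,\kappa)$ when $\delta>1-1/\{2r(\kappa)\}$.

## 4 Numerical Values

The table evaluates (3) and (4). It involves no simulation.

| Strength $\kappa$ | Bridge moments controlled | $r(\kappa)$ | Uniform root-$n$ estimation |
|---|---|---|---|
| $\kappa^*(3)\approx0.221$ | $p<3$ | $1/3$ | fails whenever $d\to\infty$ |
| $1/3$ | $p<4$ | $1/2$ | fails for $d=n^\delta$, $\delta>0$ |
| $1/\sqrt5$ | $p<6$ | $2/3$ | holds for $\delta<1/4$, fails for $\delta>1/4$ |
| at least $1/\sqrt2$ | all $p<\infty$ | $1$ | holds for $\delta<1/2$, fails for $\delta>1/2$ |

## 5 Discussion

For many-valued discrete proxies, a condition on one observable correlation can replace boundedness and entropy assumptions on the bridges. The replacement works above $1/3$ and fails for every estimator below $1/3$.

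Several questions remain open. Theorem 3.1 determines the rate only up to a factor $n^{o(1)}$. In particular, we do not decide whether the root-$n$ rate holds at $\kappa=1/3$ exactly when $d$ grows slowly. The balanced upper bound is proved only for $d\le n^{1/3}$. Our lower-bound models let $Y$ depend on $W$ given $U$, as Wang et al. do, and we have not studied the submodel that forbids this.

## A Derivation and Proof for the Bridge Moment Bounds

### A.1 The Critical Function

Write
$$\kappa^*(p,\beta)=\sqrt{\frac{\beta}{1+\beta}}\;\frac{1-\beta^{p/2-1}}{\sqrt{1+\beta^{p-1}}}.$$
This extends continuously to $[2,\infty)\times[0,1]$ and vanishes at $\beta=0$ and $\beta=1$. For $0<\beta<1$, it increases strictly in $p$ from $0$ to $\sqrt{\beta/(1+\beta)}$. Hence $\kappa^*$ is the stated bijection.

Since $1-\beta^x\le x\log(1/\beta)$ and $\sqrt\beta\log(1/\beta)\le1$,
$$\kappa^*(p)\le(p-2)/2.\tag{9}$$

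With $v=\beta+\beta^{-1}-2$,
$$\kappa^*(4,\beta)^2=\frac{v}{v^2+5v+4},\qquad \kappa^*(6,\beta)^2=\frac{v}{v^2+3v+1}.$$
The maxima are $1/9$, at $v=2$, and $1/5$, at $v=1$.

### A.2 A Bidiagonal Proxy Table

Suppose the joint table of the proxies in one arm is proportional to a matrix $\mathsf C$, with rows indexed by $Z$. Let $\mathsf D_Z$ and $\mathsf D_W$ be the diagonal matrices of its row and column sums. Then
$$\kappa_a=\sigma_{\min}\big(\mathsf D_Z^{-1/2}\mathsf C\,\mathsf D_W^{-1/2}\big).$$
Replacing these sums by upper bounds can only decrease the right side.

Fix $p>2$, $\beta\in(0,1)$, an integer $L\ge2$ and $\gamma\in(0,1]$. Only Theorem 3.3 needs $\gamma<1$. Put
$$\nu=\beta^p,\qquad \varrho=\beta^{p/2-1},\qquad \beta_1=\gamma\beta,\qquad \beta_j=\beta\quad(j\ne1).$$
Let $\mathsf H$ be the matrix indexed by $0,\dots,L$ whose nonzero entries are $\mathsf H_{jj}=\beta_j\nu^j$ and $\mathsf H_{j,j-1}=\nu^j$. Its row and column sums are bounded, respectively, by the diagonals of
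$$\mathsf R=\operatorname{diag}\{(1+\beta)\nu^j\},\qquad \mathsf S=\operatorname{diag}\{(\beta+\nu)\nu^j\}.$$

**Lemma A.1.** The smallest singular value of $\mathsf R^{-1/2}\mathsf H\mathsf S^{-1/2}$ is at least
$$\sigma_\gamma:=\frac{\kappa^*(p,\beta)}{1+(\gamma^{-1}-1)\sqrt{2(1-\varrho)}}.$$

*Proof.* Let $N=\sqrt{(1+\beta)(\beta+\nu)}$. The matrix has diagonal entries $\beta_j/N$ and subdiagonal entries $\sqrt\nu/N$. Its inverse is lower triangular, and its $(i,j)$ entry has modulus $N\nu^{(i-j)/2}/(\beta_j\cdots\beta_i)$.

For $\gamma=1$, this modulus is $(N/\beta)\varrho^{i-j}$. Bounding row and column sums gives operator norm at most $N/\{\beta(1-\varrho)\}=1/\kappa^*(p,\beta)$.

For $\gamma<1$, only columns $0$ and $1$ of the inverse change. The change has Frobenius norm at most
$$(\gamma^{-1}-1)\frac N\beta\sqrt{\frac2{1-\varrho^2}}\le\frac{(\gamma^{-1}-1)\sqrt{2(1-\varrho)}}{\kappa^*(p,\beta)}.\qquad\square$$

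### A.3 Proof of Proposition 3.1

Let $s=p/2$ and $x^{\langle s\rangle}=|x|^s\operatorname{sign}(x)$.

*Step 1: Bound the signed moment of a centered variable.* We claim that every finitely supported $\zeta$ with $E\zeta=0$ satisfies
$$|E\zeta^{\langle s\rangle}|\le\kappa^*(p)\,(E|\zeta|^p)^{1/2}.\tag{10}$$

Up to sign and scale, a centered two-point variable equals $1$ with probability $\beta/(1+\beta)$ and $-\beta$ otherwise, where $0<\beta\le1$. Its two moments are
$$E\zeta^{\langle s\rangle}=\frac{\beta-\beta^s}{1+\beta},\qquad E|\zeta|^p=\frac{\beta+\beta^p}{1+\beta}.$$
So (10) holds by (3).

Every finitely supported centered law is a mixture of such laws and the point mass at zero. Concavity of the square root gives (10) in general.

*Step 2: Allow a nonzero mean.* Let $\mu=E\zeta$ and $v=\|\zeta\|_p\ge|\mu|$. The mean value theorem gives
$$E\big|\zeta^{\langle s\rangle}-(\zeta-\mu)^{\langle s\rangle}\big|\le s|\mu|(2v)^{s-1},\qquad \|\zeta-\mu\|_p^s\le v^s+s|\mu|(2v)^{s-1}.$$
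Apply (10) to $\zeta-\mu$ and use $\kappa^*(p)\le1$. This yields
$$|E\zeta^{\langle s\rangle}|\le\kappa^*(p)v^s+s2^s|\mu|v^{s-1}.\tag{11}$$

*Step 3: Condition on the other proxy.* Apply (11) to $\zeta=h(W,X)$ given $(Z,X,A=a)$. Now $\mu=T_ah$ and $v=(T_a|h|^p)^{1/p}$, so $\|v\|_{a,p}=\|h\|_{a,p}$. Take $L_2$ norms and use Hölder's inequality:
$$\kappa\|h\|_{a,p}^s\le\|T_ah^{\langle s\rangle}\|_{a,2}\le\kappa^*(p)\|h\|_{a,p}^s+s2^s\|T_ah\|_{a,p}\|h\|_{a,p}^{s-1}.$$
This is (5).

The adjoint is a conditional expectation with the same singular values, so the argument applies to it too. The bridge bounds follow from (1).

*Step 4: Treat $p=\infty$.* The matrix $T_a^*T_a$ is stochastic. Testing the strength condition on cell indicators shows that its diagonal entries are at least $\kappa^2$. At a cell where $|h|$ is largest,
$$|T_a^*T_ah|\ge(2\kappa^2-1)\|h\|_\infty.$$
The left side is at most $\|T_ah\|_\infty$. The argument for $T_a^*$ is symmetric.

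*Step 5: Prove sharpness.* Let $\beta$ attain the maximum in (3), and take $\gamma=1$. Give $(Z,W)$ a table proportional to $\mathsf H$. Let $X$ be constant, let $A$ be an independent fair coin, and set $U=Y(0)=Y(1)=Z$.

Lemma A.1 gives strength at least $\kappa^*(p)$. The bridge equation gives $h_{1,0}(j)=(-1/\beta)^j$. Also $P(W=j)\ge c\beta^{pj}$, with $c$ independent of $L$. Hence $\|h_{1,0}\|_{1,p}^p\ge c(L+1)\to\infty$. $\square$

## B Derivation and Proof for the Upper Bound

Fix an arm and a fold, and drop their indices from the estimates. Choose a grid
$$-\infty=y_0<\dots<y_m=\infty,\qquad m\le n+1,\qquad P(y_i<Y<y_{i+1})\le1/n.$$
By Bernstein's inequality, with probability at least $1-1/n$, every such open gap contains at most $C\log n$ observations.

*Step 1: Control the empirical criterion.* We treat both problems in (6) together, using the variational form of Dikkala et al. (2020). Define a residual $R_u$ and a conditioning variable $V$ as follows.

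- For the outcome bridge, $R_u=\mathbf 1_a(\mathbf 1\{Y\le y\}-u)$ and $V=(A,Z,X)$.
- For the treatment bridge, $R_u=1-\mathbf 1_au$ and $V=(W,X)$.

The population criterion is
$$\mathcal L(u)=E\big[\{E(R_u\mid V)\}^2\big]=\max_fE\{2f(V)R_u-f(V)^2\}.$$
The unpenalized criterion $\widehat{\mathcal L}$ in (6) is its empirical version. Both maxima are attained with $\|f\|_\infty\le b_u:=1+\|u\|_\infty$.

We claim that, with probability at least $1-C/n$, simultaneously for all $y$, all $u$ and all $\|f\|_\infty\le b_u$,
$$|(P_{n,-k}-E)(2fR_u-f^2)|\le\tfrac12Ef^2+\varepsilon_nb_u^2,\qquad \varepsilon_n=Cd\log n/n.\tag{12}$$

To prove this, divide by $b_u^2$. The resulting function is bounded in modulus by $5|f|/b_u$. It is determined by $y$ and at most $3d+1$ numbers in $[-1,1]$, namely the values of $f/b_u$, $u/b_u$ and $1/b_u$.

Round these numbers to multiples of $1/n$, and round $y$ down to the grid. There are $n^{O(d)}$ rounded functions. Bernstein's inequality and a union bound control their deviations by
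$$C\|f/b_u\|_2\sqrt{d\log n/n}+Cd\log n/n.$$
Rounding changes a function by at most $C/n$ plus twice the indicator of one gap. The arithmetic–geometric mean inequality now gives (12).

*Step 2: Derive an oracle inequality.* Inequality (12) implies
$$\tfrac12\mathcal L(u)-\varepsilon_nb_u^2\le\widehat{\mathcal L}(u)\le2\mathcal L(u)+\varepsilon_nb_u^2.$$
For $n\ge n_0(K)$, we have $\varepsilon_n\le\lambda/4$. Comparing the minimizer $\widehat u$ with any $u$ gives
$$\mathcal L(\widehat u)+\lambda\|\widehat u\|_\infty^2\le4\{\mathcal L(u)+\lambda+\lambda\|u\|_\infty^2\}.\tag{13}$$

Let $u^*$ be the true bridge. In the two problems, $E(R_u\mid V)$ equals $\mathbf 1_aT_a(u^*-u)$ and $P(A=a\mid W,X)\,T_a^*(u^*-u)$, respectively. Therefore
$$\eta^2\kappa^2\|u-u^*\|_{a,2}^2\le\mathcal L(u)\le\|u-u^*\|_{a,2}^2.$$

*Step 3: Compare with a clipped bridge.* Let $M=\lambda^{-1/p}$, and let $u$ be $u^*$ clipped to $[-\Gamma M,\Gamma M]$. Proposition 3.1 gives
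$$\|u-u^*\|_{a,2}^2\le\Gamma^2M^{2-p}=\Gamma^2\lambda M^2.$$

In the balanced class, $\|u^*\|_\infty\le\Gamma(Bd)^{1/p}$. There we may instead take $M=\min\{\lambda^{-1/p},(Bd)^{1/p}\}$, and the bound $\Gamma^2\lambda M^2$ remains valid.

Put $\Lambda=\Gamma/\kappa$. For either choice of $M$, (13) yields
$$\|\widehat u\|_\infty\le C\Lambda M,\qquad \|\widehat u-u^*\|_{a,2}\le C\Lambda\sqrt\lambda\,M,\qquad \|\widehat u\|_{a,p}\le C\Lambda.\tag{14}$$
The last bound uses $\|\widehat u-u\|_{a,p}^p\le\|\widehat u-u\|_\infty^{p-2}\|\widehat u-u\|_{a,2}^2$ and $\lambda M^p\le1$.

*Step 4: Bound the CDF error.* Condition on a training sample satisfying (14). By (2), the bias is at most $C\Lambda^2\lambda M^2$. Hölder's inequality gives
$$|\widehat\phi_y|\le C\Lambda^2M^2,\qquad \|\widehat\phi_y\|_{p/2}\le C\Lambda^2,\qquad \|\widehat\phi_y\|_2\le C\Lambda^2M^{(2-p/2)_+}.$$

Add the training outcomes to the grid. Then $\widehat h_y$ is constant on each $[y_i,y_{i+1})$. Rounding $y$ down changes $\widehat\phi_y$ by at most $C\Lambda M$ times the indicator of one gap.

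Apply Bernstein's inequality at the $O(n)$ grid points and sum over folds. With probability at least $1-C/n$,
$$\max_a\sup_y|\widehat F_a(y)-F_a(y)|\le C\Lambda^2\Big\{\lambda M^2+M^{(2-p/2)_+}\sqrt{\log n/n}\Big\}.\tag{15}$$

For $M=\lambda^{-1/p}$ and $p<4$, the second term is at most the first. Finally, $\Lambda\le C\{\kappa-\kappa^*(p)\}^{-2}$. This proves Proposition 3.2. $\square$

## C Derivation and Proof for the Minimax Bounds

### C.1 Latent Models That Agree outside Two Cells

Keep the notation of Appendix A.2. Assume
$$\varrho^{L-1}\le\gamma\le1,\qquad 0<\epsilon\le\min\{1/20,\,1-2\eta\},$$
and put $\theta=\varrho^{2L}/\gamma^2$.

**Lemma C.1.** There are laws $P_t$, $0\le t\le\epsilon$, with $X$ constant and $2L+3$ cells, that satisfy conditions 1–3 of Assumption 2.1 and have the following properties.

1. $\kappa_a(P_t)\ge(1-10\epsilon)\sigma_\gamma$ for both arms.
2. The observed law is
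$$(1-\pi)\mathsf Q+\pi\Big(\frac{1+t}3\,\mathsf Q'+\frac{2-t}3\,\mathsf Q''\Big).$$
Here $\pi\le2\nu^L$, the laws $\mathsf Q,\mathsf Q',\mathsf Q''$ have disjoint supports, and none of these objects depends on $t$.
3. $F_1(0)=\text{const}-D/(1+t)$, where $D\ge c(\beta,\epsilon)\,\theta$ and $c(\beta,\epsilon)>0$.

*Proof. Step 1: Define the proxies and the treatment.* Each of $U,Z,W$ takes values in
$$\{0,\dots,L\}\cup\{0',\dots,L'\}\cup\{\star\}.$$
Let $e_u$ be the unit vectors, with $e_{-1}=e_{(-1)'}=0$. Put $s=1/(1+t)$, $c_0=\epsilon\theta$ and $c_{j+1}=\beta_j^2c_j$. Then
$$c_j\le\epsilon\nu^j\qquad(0\le j\le L).\tag{16}$$
Indeed, $\nu=\varrho^2\beta^2$. For $j\le1$, use $\theta\le\varrho^2$. For $j\ge2$, use $c_j=\epsilon\varrho^{2L}\beta^{2j}$.

Attach two nonnegative vectors to each latent state:
$$\begin{aligned}
\mathsf z_j&=\nu^je_j+s\beta_jc_je_{j'},&\mathsf w_j&=\beta_j(1+t\mathbf 1\{j=L\})e_j+e_{j-1},\\
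\mathsf z_{j'}&=\beta_je_{j'}+e_{(j-1)'},&\mathsf w_{j'}&=\nu^je_{j'}+(1-s)c_je_{j-1}+\epsilon\beta\mathbf 1\{j=0\}e_0,\\
\mathsf z_\star&=e_\star,&\mathsf w_\star&=(2-t)\beta\nu^Le_\star.
\end{aligned}$$

Let $\omega_0(0')=1+\epsilon$, and let $\omega_a(u)=1$ in every other case. With a normalizing constant $\mathcal N$, define
$$P_t(A=a,U=u,Z=z,W=w)=\omega_a(u)\,\mathsf z_u(z)\,\mathsf w_u(w)/\mathcal N.$$
The product form gives $W\perp(A,Z)\mid U$. Also $P(A=a\mid U)\ge1/(2+\epsilon)\ge\eta$.

*Step 2: Compute the observed table.* The nonzero weights in arm 1 are as follows.

| $(Z,W)$ | Weight |
|---|---|
| $(j,j)$ | $\beta_j\nu^j(1+t\mathbf 1\{j=L\})$ |
| $(j',j')$ | $\beta_j\nu^j$ |
| $(j,j-1)$ and $((j-1)',j')$, $j\ge1$ | $\nu^j$ each |
| $(j',j-1)$, $j\ge1$ | $s\beta_jc_j+(1-s)\beta_jc_j=\beta_jc_j$ |
| $(j',j)$, $j<L$ | $s\beta_j^2c_j+(1-s)c_{j+1}=\beta_j^2c_j$, plus $\epsilon\beta^2$ if $j=0$ |
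| $(L',L)$ | $s(1+t)\beta^2c_L=\beta^2c_L$ |
| $(\star,\star)$ | $(2-t)\beta\nu^L$ |

Arm 0 adds the fixed matrix $\epsilon\,\mathsf z_{0'}\mathsf w_{0'}^\top$. Only the entries $(L,L)$ and $(\star,\star)$ depend on $t$, and their sum does not. Hence $\mathcal N$ does not depend on $t$.

By (16), in either arm, the row sums other than $\star$ are at most $(1+\epsilon)(1+3\epsilon)$ times the diagonal of $\operatorname{diag}(\mathsf R,\mathsf S)$. The same holds for the column sums, with $\operatorname{diag}(\mathsf S,\mathsf R)$. It follows that
$$4\beta\le\mathcal N\le14/(1-\beta^2).$$
The two varying cells have total probability $\pi=6\beta\nu^L/\mathcal N\le2\nu^L$.

*Step 3: Define the outcomes.* Let $Y(0)$ be independent of everything else and uniform on $[-1,1]$. Given $(U,W,Z,A)$, let $Y(1)$ be uniform on $[-1,0]$ with probability $1/2+m(U,W)/4$, and uniform on $[0,1]$ otherwise. Here
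$$m(0,0)=1,\qquad m(0',0)=-s\theta,\qquad m=0\text{ elsewhere}.$$
Since $W\perp(A,Z)\mid U$, condition 1 holds.

In arm 1, the observed outcome law at $(z,w)$ is determined by the table and by
$$\sum_u\mathsf z_u(z)\,\mathsf w_u(w)\,m(u,w).$$
This sum equals $\beta$ at $(0,0)$. At $(0',0)$ it equals $s\beta^2c_0-\epsilon\beta^2s\theta=0$. It also vanishes everywhere else. This proves property 2.

Summing $m$ against the weights in both arms gives
$$F_1(0)=\frac12+\frac{2\beta-\epsilon^2\beta^2\theta s}{4\mathcal N}.$$
This proves property 3.

*Step 4: Bound the strength.* The state $\star$ is a separate block with correlation one. The rest of the table in arm $a$ factors as
$$\begin{pmatrix}I&0\\ \mathsf E_1&I\end{pmatrix}\begin{pmatrix}\mathsf H\mathsf D_1&0\\0&\mathsf H^\top\mathsf D_2\end{pmatrix}\begin{pmatrix}I&0\\ \mathsf E_2&I\end{pmatrix},$$
where

- $\mathsf D_1=\operatorname{diag}(1,\dots,1,1+t)$ and $\mathsf D_2=\operatorname{diag}\{\omega_a(j')\}$;
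- $\mathsf E_1=\operatorname{diag}(s\beta_jc_j/\nu^j)$;
- $\mathsf E_2$ has entry $(1-s)c_j/\nu^j$ at $(j,j-1)$, entry $\epsilon\beta$ at $(0,0)$, and no others.

Multiply on the left by $\operatorname{diag}(\mathsf R,\mathsf S)^{-1/2}$ and on the right by $\operatorname{diag}(\mathsf S,\mathsf R)^{-1/2}$. Move these normalizations onto the middle factor. Since $\mathsf D_1,\mathsf D_2\ge I$, Lemma A.1 shows that the normalized middle factor has smallest singular value at least $\sigma_\gamma$.

By (16), the off-diagonal blocks of the conjugated outer factors satisfy
$$\|\mathsf S^{-1/2}\mathsf E_1\mathsf R^{1/2}\|\le\sqrt2\,\epsilon,\qquad \|\mathsf R^{1/2}\mathsf E_2\mathsf S^{-1/2}\|\le(1+\sqrt2)\epsilon.$$
Combining these with the marginal bounds of Step 2,
$$\kappa_a(P_t)\ge\frac{(1-\sqrt2\epsilon)\{1-(1+\sqrt2)\epsilon\}}{(1+\epsilon)(1+3\epsilon)}\,\sigma_\gamma\ge(1-10\epsilon)\sigma_\gamma.\qquad\square$$

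We use two standard testing bounds (Tsybakov, 2009, Theorems 2.2 and 2.15).

- If two laws have $\chi^2$ divergence at most $C/n$, the risk is at least $c(C)>0$ times the distance between their targets.
- Suppose two priors give sample mixtures at total variation distance $o(1)$. Suppose the target is within $o_p(\Delta_n)$ of two respective values that are $\Delta_n$ apart. Then the risk is at least $c\Delta_n$ for large $n$.

In every model below, $Y(0)$ is uniform on $[-1,1]$. The law of $Y(1)$ is the mixture in Step 3, with weight $F_1(0)\in[1/4,3/4]$. The average treatment effect and $\Delta_Q(\tau)$ are then bi-Lipschitz functions of $F_1(0)$, so the lower bounds transfer to them.

### C.2 Proof of Theorem 3.1

The upper bound follows from Proposition 3.2 on letting $1-2/p$ increase to $r(\kappa)$.

For the lower bound $cn^{-1/2}$, take $U,Z,W,X$ constant and $A$ a fair coin. Compare $F_1(0)=1/2$ with $F_1(0)=1/2+n^{-1/2}/4$.

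It remains to prove the lower bound $n^{-(1-\delta)r(\kappa)-o(1)}$. Steps 1–3 treat $\kappa<1/\sqrt2$.

*Step 1: Use many strata.* Choose $p$ with $\kappa^*(p)>\kappa$, and let $\beta$ attain the maximum in (3). Take $\gamma=1$, and choose $\epsilon$ so small that $(1-10\epsilon)\kappa^*(p)\ge\kappa$.

Fix $\zeta>0$. Let $L$ be the least integer with $\nu^L\le n^{\delta-1-2\zeta}$. Then $L=O(\log n)$ and
$$\theta=\nu^{L(1-2/p)}\asymp n^{-(1-\delta+2\zeta)(1-2/p)}.$$

Let $J=\lfloor d_n/(2L+3)\rfloor$. Then $J\to\infty$ and $J=n^{\delta+o(1)}$. Take $X$ uniform on $\{1,\dots,J\}$, and use $P_{t_x}$ in stratum $x$.

The operators $T_a$ are block diagonal across strata. The resulting law therefore lies in $\mathcal P(d_n,\kappa)$. Its target is
$$F_1(0)=\text{const}-\frac DJ\sum_x\frac1{1+t_x}.$$

*Step 2: Match moments.* Fix an integer $m>1/\zeta$. Let $\Pi_0$ and $\Pi_1$ put mass $2^{1-m}\binom mi$ at $i\epsilon/m$, for even and odd $i\in\{0,\dots,m\}$ respectively.

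Their difference is a multiple of an $m$th finite difference. They therefore agree on polynomials of degree below $m$. They give different means to $1/(1+t)$, because its $m$th derivative has constant sign.

Draw the $t_x$ independently from $\Pi_0$ or from $\Pi_1$. By Chebyshev's inequality, the target concentrates around two values separated by a fixed positive multiple of $D$.

*Step 3: Compare the mixtures.* Call an observation rare if it comes from $\mathsf Q'$ or $\mathsf Q''$. The joint law of the strata and the rarity indicators does not depend on $(t_x)$. Given these, the likelihood in stratum $x$ is a polynomial in $t_x$. Its degree is the number $N_x$ of rare observations in that stratum.

The two mixtures therefore agree on the event $\{\max_xN_x<m\}$. For large $n$, their total variation distance is at most
$$J(n\pi/J)^m\le n^{1-m\zeta}\to0.$$
The risk is thus at least $c\theta$. Let $\zeta\downarrow0$ and $1-2/p\downarrow r(\kappa)$.

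*Step 4: Treat $\kappa\ge1/\sqrt2$.* Here the exponent is that of Zeng et al. (2024), and the same argument recovers it. Take $U,Z,W$ constant, so that $\kappa_a=1$.

Use one fixed stratum, together with $J=d_n-1$ equally likely rare strata of total probability $\pi=n^{\delta-1-2\zeta}$. In rare stratum $x$, assign the probabilities
$$P(A=1,Y\le0)=\tfrac14,\qquad P(A=1,Y>0)=\tfrac{1+t_x}4,\qquad P(A=0)=\tfrac{2-t_x}4.$$
Then $F_1(0)=\text{const}+\pi J^{-1}\sum_x(2+t_x)^{-1}$. Steps 2 and 3 give risk at least $c\pi$. $\square$

### C.3 Proof of Theorem 3.2

*Step 1: Split the states into comparable cells.* For part 1, define $p$ by $\rho=1-2/p$. Then $\kappa^*(p)>\kappa$. Choose $\beta$, $\epsilon$ and $\gamma=1$ as in Appendix C.2.

Give the states $j$ and $j'$ each $n_j=n_{j'}=\lceil\nu^{j-L}\rceil$ labels, and give $\star$ one label. Attach a uniform label to $U$. A proxy copies this label if its state equals the state of $U$. Otherwise it draws a fresh uniform label.

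Conditions 1–3 are preserved. There are $\asymp\nu^{-L}$ refined cells, and each proxy cell has probability $\asymp\nu^L$ in each arm. Choose the largest $L$ for which there are at most $d$ cells. Then $\nu^L\asymp1/d$, so the law is balanced for a constant $B$.

*Step 2: Check that splitting preserves information and strength.* In Lemma C.1, $Z=W$ forces $U=Z$. The two proxy labels are therefore equal and uniform when the proxy states agree. Otherwise they are independent and uniform. So the labels carry no information about $t$.

Let $\overline{\mathsf C}$ be the normalized table before splitting. Separate the functions that are constant over labels from those that average to zero over labels. This shows that the new normalized table is orthogonally equivalent to
$$\overline{\mathsf C}\ \oplus\ \bigoplus_u\overline{\mathsf C}_{uu}I_{n_u-1}.$$

The matrix $\overline{\mathsf C}$ is triangular in the order $0,\dots,L,L',\dots,0',\star$. Its diagonal entries are thus eigenvalues, and are at least $\sigma_{\min}(\overline{\mathsf C})$. The strength is unchanged.

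*Step 3: Compare two laws.* Take $t=0$ and $t=\epsilon\sqrt{d/n}$. Their $\chi^2$ divergence is $\pi t^2/2\le C/n$. Their targets differ by at least
$$c\theta t\asymp d^{-\rho}\sqrt{d/n}.$$
This proves part 1. The last assertion of the theorem follows by using $\min(d_n,n)$ in place of $d$.

*Step 4: Prove the upper bound.* For part 2, again let $\rho=1-2/p$. Now $p<4$ and $\kappa^*(p)<\kappa$. Apply (15) with $M\le(Bd)^{1/p}$. The risk is at most
$$Cd^{2/p-1/2}\Big\{d^{3/2}\log^2n/n+\sqrt{\log n/n}\Big\}.$$
Since $2/p-1/2=1/2-\rho$ and $d^{3/2}\le\sqrt n$, part 2 follows. $\square$

### C.4 Proof of Theorem 3.3

For part 1, apply Lemma C.1 with
$$\beta=\tfrac12,\qquad L=\lceil\log n\rceil,\qquad \varrho=L^{-1/(4L)},\qquad \gamma=\varrho^{L-1}.$$
The value of $\varrho$ determines $p>2$. For large $n$, there are at most $3\log n$ cells.

We have $1-\varrho\sim\log L/(4L)$ and $\gamma^{-1}\le L^{1/4}$. The denominator of $\sigma_\gamma$ therefore tends to one. Since $\kappa^*(p,1/2)\ge(1-\varrho)/3$, the strength is at least $c\log\log n/\log n$.

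Also $n\pi\le2n4^{-L}\to0$. The samples from $P_0$ and $P_\epsilon$ thus have total variation distance tending to zero. But $\theta=\varrho^2\to1$, so their targets remain a fixed distance apart.

For part 2, monotonicity of the classes lets us take $\kappa=40\log\log n/\log n$. Put $p=2+\kappa$. By (9), $\kappa-\kappa^*(p)\ge\kappa/2$.

For large $n$, we have $p\le3$, $1-2/p\ge\kappa/3$ and $\lambda\le n^{-1/3}$. The right side of (7) is then at most
$$C(\log n)^4\Big\{(\log n)^{-40/9}+\sqrt{\log n/n}\Big\}\to0.\qquad\square$$

## D Derivation and Proof for Simultaneous Inference

We prove Theorem 3.4. Choose $p>4$ with $\kappa^*(p)<\kappa$ and $(1-\delta)(1-2/p)>1/2$. Constants may now depend on $\kappa$ and $p$. With $M=\lambda^{-1/p}$,
$$M^2\le n^{2/p},\qquad \lambda M^2=o(n^{-1/2}).$$

Write $\mathbb G_nf=n^{-1/2}\sum_i\{f(O_i)-Ef\}$. Let $\mathbb G_n^\xi f$ be the same sum with each term multiplied by $\xi_i$.

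We use Lemma 8 of Chernozhukov et al. (2015). For a class of at most $N$ functions, $N\ge2$, with $\|f\|_2\le\sigma$ and envelope $\bar f$, it gives
$$E\max_f|\mathbb G_nf|\le C\Big\{\sigma\sqrt{\log N}+n^{-1/2}\big\|\max_{i\le n}\bar f(O_i)\big\|_2\log N\Big\}.\tag{17}$$
The same bound holds for $\mathbb G_n^\xi$. Note that $\|\max_i\bar f(O_i)\|_2\le n^{2/p}\|\bar f\|_{p/2}$.

*Step 1: Index the true bridges by intervals.* Let $G_a$ be the CDF of $Y$ given $A=a$. Attach to each observation the randomized probability integral transform $S$ of $Y$ under $G_A$. Given $A=a$, the variable $S$ is uniform. Almost surely, $Y\le y$ if and only if $S\le G_a(y)$, for all $y$.

For an interval $I\subset(0,1]$, define
$$h^I=T_a^{-1}P(S\in I\mid Z,X,A=a),\qquad \phi^I=h^I+\mathbf 1_aq_a(\mathbf 1\{S\in I\}-h^I).$$
Both are additive in $I$, and $\varphi_{a,y}=\phi^{(0,G_a(y)]}-F_a(y)$. By (5) and Hölder's inequality,
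$$\|h^I\|_{a,p}^p\le\Gamma^p|I|,\qquad \|\phi^I\|_{p/2}\le C|I|^{1/p}.\tag{18}$$

Let $\mathcal D_l$ be the dyadic intervals of length $2^{-l}$. Summing the first bound over $\mathcal D_l$ gives $\|\max_{I\in\mathcal D_l}|h^I|\|_{a,p}\le\Gamma$. Therefore
$$\big\|\max_{I\in\mathcal D_l}|\phi^I|\big\|_{p/2}\le C.\tag{19}$$

*Step 2: Discard very short intervals.* Let $l_n=\lceil(p+1)\log_2n\rceil$ and $\bar h=\sup_{|I|\le2^{-l_n}}|h^I|$. Bounding the contribution of each cell by (18), for large $n$,
$$\|\bar h\|_{a,p}^p\le d_n\Gamma^p2^{-l_n}\le\Gamma^pn^{-p}.$$

With probability tending to one, no interval this short contains two of the $S_i$. Hence
$$\sup_{|I|\le2^{-l_n}}\sum_i|\phi^I(O_i)|\le\sum_i\{(1+\mathbf 1_a|q_a|)\bar h\}(O_i)+\max_i(\mathbf 1_a|q_a|)(O_i)=O_p(n^{1/p}).$$
Also $E|\phi^I|\le C/n$ for these intervals. Rounding $v$ down to a multiple of $2^{-l_n}$ therefore changes $\mathbb G_n\phi^{(0,v]}$ and $\mathbb G_n^\xi\phi^{(0,v]}$ by $o_p(1)$, uniformly in $v$.

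*Step 3: Prove equicontinuity.* Fix $l\ge1$. An interval with rounded endpoints and length at most $2^{-l}$ is a disjoint union of at most two members of each $\mathcal D_j$, $l\le j\le l_n$. By (17)–(19), the expected maximum of $|\mathbb G_n\phi^I|$ over such intervals is at most
$$C\sum_{j\ge l}2^{-j/p}\sqrt j+Cl_n^2n^{2/p-1/2}.$$

The second term vanishes because $p>4$, and the first vanishes as $l\to\infty$. So $v\mapsto\mathbb G_n\phi^{(0,v]}$ is asymptotically equicontinuous and uniformly $O_p(1)$. The same holds for the multiplier process.

*Step 4: Replace the true bridges by estimates.* Condition on one training sample satisfying (14). Round $y$ in $\widehat\phi_y$ as in Step 4 of Appendix B. This changes both evaluation processes by $O_p(M\log n/\sqrt n)=o_p(1)$. Round $G_a(y)$ in the true score as in Step 2.

The differences between the two rounded scores form a class of $n^{O(1)}$ functions. Before rounding, the difference is
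$$(1-\mathbf 1_a\widehat q)(\widehat h_y-h_{a,y})+\mathbf 1_a(\widehat q-q_a)(\mathbf 1\{Y\le y\}-h_{a,y}).$$
By (14) and (18), each rounded difference has $L_1$ norm $O(n^{-1/4})$ and $L_{p/2}$ norm $O(1)$. Since $p/2>2$, its $L_2$ norm is $O(n^{-c})$ for some $c>0$.

By (14) and (19), the envelope of the class satisfies
$$\big\|\max_i\bar f(O_i)\big\|_2\le CM^2+Cl_nn^{2/p}.$$
Thus (17) shows that the empirical and multiplier processes over this class are $o_p(1)$. The bias is $O(\lambda M^2)=o(n^{-1/2})$. Summing over folds proves (8), and Step 3 gives the root-$n$ bound.

The multiplier process in Section 3.3 is centered at $\widehat F_a(y)$ instead of $E\widehat\phi^{(-k)}_{a,y}$. This adds
$$\sum_k\big\{E\widehat\phi^{(-k)}_{a,y}-\widehat F_a(y)\big\}\,n^{-1/2}\sum_{i\in I_k}\xi_i,$$
which is $o_p(1)$ uniformly in $y$.

*Step 5: Prove coverage.* It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

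By (18), the covariance functions of the scores $\phi^{(0,v]}$, indexed by $(a,v)$, are bounded and equicontinuous. Pass to a subsequence along which they converge uniformly. Pass to a further one along which the closures of $G_a(\mathbb R)$ converge in Hausdorff distance to compact sets $\mathcal V_a$.

Let $\xi'$ be an independent copy of the multipliers. The summands of $\mathbb G_n$, $\mathbb G_n^\xi$ and $\mathbb G_n^{\xi'}$ are uncorrelated and have bounded moments of order $p/2>2$. By Lyapunov's theorem and Step 3, these processes converge jointly to three independent copies of a continuous centered Gaussian process $\mathbb G_a(v)$.

By Step 4, the scaled estimation error and the two bootstrap maxima therefore converge to three independent copies of
$$\mathcal M=\max_a\sup_{v\in\mathcal V_a}|\mathbb G_a(v)|.$$

The variance assumption makes the limit process nondegenerate. The supremum norm of a continuous, centered, nondegenerate Gaussian process on a compact set has a continuous CDF, strictly increasing on $[0,\infty)$ (Gaenssler et al., 2007; see also the proof of Lemma C.3 in Wang et al., 2026).

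At each $x$, the conditional CDF of the bootstrap maximum has first moment tending to $P(\mathcal M\le x)$ and second moment tending to $P(\mathcal M\le x)^2$. It therefore converges in probability. Hence $\widehat c$ converges in probability to the $(1-\alpha)$ quantile of $\mathcal M$. This proves $\widehat c=O_p(1)$ and part 1.

On the coverage event, $Q_a^L(\tau)\le Q_a(\tau)\le Q_a^U(\tau)$ for both arms and every $\tau$. Subtracting these inequalities proves part 2. $\square$
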